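\documentclass[12pt]{amsart}
\usepackage{amsmath,amssymb}

\newtheorem{theorem}{Theorem}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\newcommand{\IC}{\mathbb{C}}
\newcommand{\bB}{\mathbf{B}}
\newcommand{\bD}{\mathbf{D}}
\newcommand{\bE}{\mathbf{E}}
\newcommand{\bR}{\mathbf{R}}
\newcommand{\bU}{\mathbf{U}}
\newcommand{\bW}{\mathbf{W}}
\newcommand{\bX}{\mathbf{X}}
\newcommand{\bY}{\mathbf{Y}}
\newcommand{\bZ}{\mathbf{Z}}
\newcommand{\bPhi}{\mathbf{\Phi}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\ep}{\varepsilon}
\newcommand{\row}{\operatorname{row}}
\newcommand{\supp}{\operatorname{supp}}

\begin{document}

\title[Stable recovery for constrained joint sparsity]
{A Short Proof of Stable Recovery for Constrained Joint Sparsity}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
This note gives a short proof of Fannjiang's error bound for Basis Pursuit
with constrained joint sparsity (CJS), a framework that contains total
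variation minimization. The tail of the error is not decomposed into sparse
pieces, and the restricted isometry property is applied on a single set of at
most $2s$ rows. The argument improves the constants and, at no extra cost,
relaxes the hypothesis $\delta_{2s}<\sqrt2-1$ to the sharp condition
$\delta_{2s}<1/\sqrt2$ of Cai and Zhang. A brief proof of the companion
guarantee for Orthogonal Matching Pursuit is included.
\end{abstract}

\maketitle

\section{Introduction}

Compressive sensing recovers a nearly sparse vector from a few noisy linear
measurements by minimizing the $1$-norm over all vectors consistent with the
data. The usual sufficient condition for success is the restricted isometry
property (RIP) \cite{CT,CRT}. For a piecewise constant image the sparse quantity
is the gradient, and the corresponding principle is total variation
minimization (TV-min) \cite{ROF}. The components of a gradient are concentrated
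on the same edges and are tied together by the curl-free condition. Fannjiang
\cite{F} abstracted these two features as \emph{constrained joint sparsity}
(CJS).

To describe the setting we need some notation. For a multi-vector
$\bZ\in\IC^{m\times d}$ let
\[
\|\bZ\|_{1,2}=\sum_{i}\|\row_i(\bZ)\|_2,\qquad
\|\bZ\|_{2,2}=\Big(\sum_{i}\|\row_i(\bZ)\|_2^2\Big)^{1/2}.
\]
Inner products and adjoints refer to the second (Frobenius) norm. The support of
$\bZ$ is the set of indices of its nonzero rows, and $\bZ$ is $s$-row sparse if
there are at most $s$ of them. We write $\bZ_S$ for $\bZ$ with the rows outside
$S$ set to zero. ``Largest rows'' always means largest in the $2$-norm, with
ties broken arbitrarily.

The data in CJS are
\begin{equation}\label{model}
\bY=\varphi(\bX)+\bE,\qquad \cL\bX=0,\qquad \|\bE\|_{2,2}\le\ep .
\end{equation}
Here $\cL$ is linear, and $\varphi(\bZ)=[\bPhi_1Z_1,\dots,\bPhi_dZ_d]$ applies a
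matrix $\bPhi_j\in\IC^{n\times m}$ to the $j$-th column of $\bZ$. Basis Pursuit
Denoising (BPDN) estimates $\bX$ by solving
\begin{equation}\label{bp}
\min\|\bZ\|_{1,2}\quad\text{s.t.}\quad
\|\bY-\varphi(\bZ)\|_{2,2}\le\ep,\quad \cL\bZ=0.
\end{equation}
Let $\bX^{(s)}$ retain the $s$ largest rows of $\bX$, where $1\le s\le m$. The
main theorem of \cite{F} (Theorem~1 there) asserts that if $\varphi$ has the RIP
of order $2s$ with $\delta_{2s}<\sqrt2-1$, then a minimizer $\hat\bX$ obeys
\begin{equation}\label{goal}
\|\hat\bX-\bX\|_{2,2}\le C_1s^{-1/2}\|\bX-\bX^{(s)}\|_{1,2}+C_2\ep ,
\end{equation}
where $C_1,C_2$ are functions of $\delta_{2s}$ alone.

Our aim is a simpler proof of \eqref{goal}. The difficulty is that the RIP
concerns sparse objects, while the error $\bD=\hat\bX-\bX$ is not sparse. The
customary remedy is to write the tail of $\bD$ in terms of many sparse pieces.
However, if $\bU$ consists of the $s$ largest rows of $\bD$, then all that has
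to be estimated is the inner product of $\bD$ with one multi-vector,
\[
\bW=\varphi^*\varphi(\bU)-\bU .
\]
In the worst case the tail of $\bD$ sits on the $s$ largest remaining rows
\emph{of $\bW$}. This worst case is already sparse, so the RIP applies to it
directly.

\subsection{Comparison of existing proofs}

The proof in \cite{F} adapts that of Cand\`es \cite{Can}; see also \cite{EM} for
block sparsity. It sorts the tail into blocks of $s$ rows and bounds each block
by its predecessor. It then proves that disjointly supported blocks have nearly
orthogonal images, and sums two families of cross terms. The same blocks underlie
the short textbook proof \cite[Theorem~6.9]{FR}, which assumes
$\delta_{2s}<1/3$ and so does not cover the range of \cite{F}. With finer
estimates they give $\delta_{2s}<4/\sqrt{41}$ \cite{AS,FR}.

Cai and Zhang \cite{CZ} reached $\delta_{2s}<1/\sqrt2$, which is optimal
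\cite{DG}. They show by induction that a vector with $\|v\|_\infty\le t$ and
$\|v\|_1\le st$ is a convex combination of $s$-sparse vectors obeying the same
bounds. They insert this combination in a quadratic identity with tuned
parameters and solve the resulting quadratic inequality. Their threshold has
been extended to block sparsity \cite{CL} and recently to the Lasso \cite{Z}.

The proof below needs no blocks, convex combinations or tuned parameters. One
line, the scalar inequality \eqref{tub}, takes their place. The only fact used
beyond the triangle and Cauchy--Schwarz inequalities is that the norm of a
Hermitian operator is the largest modulus of its quadratic form on the unit
sphere.

The threshold $1/\sqrt2$ is thus not new, and the ingredients have precedents.
Step~(i) of the proof is the standard cone estimate \cite{CRT,Can}, in the form
used in \cite{CZ}. Inequality \eqref{tub} is the discrete bathtub principle
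\cite[Theorem~1.14]{LL}. It can be viewed as the dual of the polytope lemma of
\cite{CZ}, and a related bound for inner products with a nonsparse tail appears
in \cite{CZ0}. The operator form of the RIP is standard
\cite[Chapter~6]{FR}, and the large entries of a dual vector are already singled
out in the certificate construction of \cite{CT}. Our contribution is to apply
the bathtub principle to $\bW$, which makes the decomposition unnecessary. We
know of no earlier account of this shortcut.

\subsection{Organization}

Section~\ref{sec:bp} states the guarantee for BPDN. Section~\ref{sec:omp} states
the second guarantee of \cite{F}, for greedy pursuit. We conclude in
Section~\ref{sec:end}. The two proofs are independent of each other and occupy
the two Appendices.

\section{BPDN for CJS}\label{sec:bp}

The object $\bX$ in \eqref{model} is arbitrary in this section; no sparsity is
assumed.

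\begin{theorem}\label{thm:bp}
Assume that for some $0\le\delta<1/\sqrt2$ and every $2s$-row sparse $\bZ$,
\begin{equation}\label{rip}
(1-\delta)\|\bZ\|_{2,2}^2\le\|\varphi(\bZ)\|_{2,2}^2
\le(1+\delta)\|\bZ\|_{2,2}^2 .
\end{equation}
Then every minimizer $\hat\bX$ of \eqref{bp} satisfies \eqref{goal} with
\[
C_1=\frac{2}{1-\sqrt2\,\delta},\qquad
C_2=\frac{2\sqrt{2(1+\delta)}}{1-\sqrt2\,\delta}.
\]
\end{theorem}

\begin{remark}
Since $\sqrt2-1<1/\sqrt2$, this contains Theorem~1 of \cite{F}. On the range
$\delta<\sqrt2-1$ our constants do not exceed those obtained there, which are
\[
\frac{2(1+(\sqrt2-1)\delta)}{1-(1+\sqrt2)\delta}
\qquad\text{and}\qquad
\frac{4\sqrt{1+\delta}}{1-(1+\sqrt2)\delta}.
\]
Our $C_2$ coincides with the noise constant of \cite[Theorem~2.1]{CZ} at order
$2s$.
\end{remark}

\begin{remark}
The proof works for any linear map $\varphi$. The constraint $\cL$ enters only
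through the feasibility of $\bX$.
\end{remark}

Theorem~\ref{thm:bp} is proved in Appendix~\ref{app:bp}.

For TV-min, $\bX$ is the discrete gradient of an image and $\cL$ is the discrete
curl. If the gradient is nonzero at no more than $s$ pixels, then \eqref{goal}
bounds the gradient error by $C_2\ep$, whatever the size of the image. This is
the estimate that \cite{F} applies to inverse scattering.

\section{Greedy pursuit for CJS}\label{sec:omp}

Now let $\bX$ have exactly $s\ge1$ nonzero rows, and let the columns
$\Phi_{j,i}$ of each $\bPhi_j$ be unit vectors. Put
\[
\mu=\max_j\max_{i\ne l}|\Phi_{j,i}^*\Phi_{j,l}|,\qquad
X_{\min}=\min_{i\in\supp(\bX)}\|\row_i(\bX)\|_1 .
\]
Orthogonal Matching Pursuit (OMP) starts from $S^0=\emptyset$ and $\bX^0=0$. As
long as the residual $\bR^k=\bY-\varphi(\bX^k)$ has $\|\bR^k\|_{2,2}>\ep$, it
performs two operations:
\begin{enumerate}
\item form $S^{k+1}$ by adding to $S^k$ an index $i$ with the highest score
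$c_i=\sum_j|\Phi_{j,i}^*R_j^k|$;
\item let $\bX^{k+1}$ minimize $\|\bY-\varphi(\bZ)\|_{2,2}$ over
$\supp(\bZ)\subseteq S^{k+1}$.
\end{enumerate}

\begin{theorem}\label{thm:omp}
Assume that
\begin{equation}\label{coh}
(2s-1)\mu+\frac{2\sqrt d\,\ep}{X_{\min}}<1 .
\end{equation}
Then OMP stops after exactly $s$ steps, and $\supp(\bX^s)=\supp(\bX)$. If
$\hat\bX$ minimizes $\|\bY-\varphi(\bZ)\|_{2,2}$ subject to
$\supp(\bZ)\subseteq\supp(\bX)$ and $\cL\bZ=0$, then
\begin{equation}\label{lsq}
\|\hat\bX-\bX\|_{2,2}\le\frac{\ep}{\sqrt{1-(s-1)\mu}} .
\end{equation}
\end{theorem}

Condition \eqref{coh} is the hypothesis of \cite[Theorem~2]{F} rearranged, and
\eqref{lsq} is half the bound stated there.

\begin{remark}
We measure the residual in the Frobenius norm, as the termination argument in
\cite{F} does. The algorithm displayed in \cite{F} tests
$\sum_j\|R^k_j\|_2\le\ep$ instead, and that test can stop too late. For example,
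let $d=2$, let both matrices have the columns $(1,0)^T$ and $(3/5,4/5)^T$, and
take $X_j=(10,0)^T$, $E_j=(0,1)^T$, $\ep=\sqrt2$. Then \eqref{coh} holds with
$s=1$, but $\sum_j\|R_j^1\|_2=2>\ep$.
\end{remark}

Theorem~\ref{thm:omp} is proved in Appendix~\ref{app:omp}. That proof is the
usual coherence argument \cite{Tro,DET,F} in condensed form, and we claim no new
idea for it.

\section{Conclusion}\label{sec:end}

We have derived the error bound for BPDN with CJS from the cone estimate and one
inner product estimate. Selecting the second set of $s$ rows according to
$\varphi^*\varphi(\bU)-\bU$, instead of according to the error, removes the
decomposition of the tail. It also removes the losses that come with the block
decomposition, so the shorter proof reaches the optimal threshold.

\appendix

\section{Proof of Theorem \ref{thm:bp}}\label{app:bp}

Let $\bD=\hat\bX-\bX$ have row norms $a_i=\|\row_i(\bD)\|_2$, and let $S$ index
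its $s$ largest rows. Put
\[
\bU=\bD_S,\quad u=\|\bU\|_{2,2},\quad
e_0=\frac{\|\bX-\bX^{(s)}\|_{1,2}}{\sqrt s},\quad
t=\frac{u+2e_0}{\sqrt s}.
\]
Since $\bX$ is feasible for \eqref{bp}, we have
$\|\hat\bX\|_{1,2}\le\|\bX\|_{1,2}$ and $\|\varphi(\bD)\|_{2,2}\le2\ep$.

\medskip
\noindent\textbf{Step (i).}
If $S_0$ indexes the $s$ largest rows of $\bX$, the triangle inequality in each
row gives
\begin{equation}\label{cone}
0\ge\|\bX+\bD\|_{1,2}-\|\bX\|_{1,2}
\ge\sum_{i\notin S_0}a_i-\sum_{i\in S_0}a_i-2\sqrt s\,e_0 .
\end{equation}
Replacing $S_0$ by $S$ in the two sums can only lower the right side. Moreover
$\sum_{i\in S}a_i\le\sqrt s\,u$, and $a_i\le u/\sqrt s$ for $i\notin S$. Hence
\begin{equation}\label{tail}
\sum_{i\notin S}a_i\le st,\qquad a_i\le t\quad(i\notin S).
\end{equation}
In particular $\sum_{i\notin S}a_i^2\le st^2$, so
\begin{equation}\label{r}
\|\bD\|_{2,2}\le r:=\sqrt{u^2+st^2}\le\sqrt2\,u+2e_0 ,
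\end{equation}
the last step because $r$ is the length of the vector $(u,u)+(0,2e_0)$.

\medskip
\noindent\textbf{Step (ii).}
Let $\bW=\varphi^*\varphi(\bU)-\bU$ have row norms $w_i$. Let $T$ index the $s$
largest rows of $\bW$ outside $S$, and let $\tau=\min_{i\in T}w_i$. (If $m<2s$,
take $T=S^c$ and $\tau=0$.) Then $w_i-\tau$ is nonnegative on $T$ and
nonpositive outside $S\cup T$, so \eqref{tail} yields
\begin{equation}\label{tub}
\sum_{i\notin S}w_ia_i
\le\tau st+\sum_{i\notin S}(w_i-\tau)a_i
\le\tau st+\sum_{i\in T}(w_i-\tau)t
=\sum_{i\in T}w_it .
\end{equation}
On multi-vectors supported in $S\cup T$, the Hermitian operator
$\bZ\mapsto(\varphi^*\varphi(\bZ)-\bZ)_{S\cup T}$ has the quadratic form
$\|\varphi(\bZ)\|_{2,2}^2-\|\bZ\|_{2,2}^2$. By \eqref{rip} its norm is at most
$\delta$, and so $\|\bW_{S\cup T}\|_{2,2}\le\delta u$. From \eqref{tub} and the
Cauchy--Schwarz inequality,
\[
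|\langle\bW,\bD\rangle|\le\sum_{i\in S}w_ia_i+\sum_{i\in T}w_it
\le\|\bW_{S\cup T}\|_{2,2}\,r\le\delta ur .
\]
As $\|\varphi(\bU)\|_{2,2}\le\sqrt{1+\delta}\,u$, it follows that
\[
u^2=\langle\bU,\bD\rangle
=\langle\varphi(\bU),\varphi(\bD)\rangle-\langle\bW,\bD\rangle
\le2\ep\sqrt{1+\delta}\,u+\delta ur .
\]
Thus $u\le2\ep\sqrt{1+\delta}+\delta r$, which is also true if $u=0$.
Substituting in \eqref{r} and solving for $r$, we obtain
\[
\|\bD\|_{2,2}\le r\le
\frac{2e_0+2\sqrt{2(1+\delta)}\,\ep}{1-\sqrt2\,\delta}.
\]
This is \eqref{goal} with the stated constants. \qed

\section{Proof of Theorem \ref{thm:omp}}\label{app:omp}

Let $S=\supp(\bX)$. Consider any iterate with $\supp(\bX^k)\subsetneq S$, and put
\[
\bB=\bX-\bX^k,\qquad b_i=\|\row_i(\bB)\|_1,\qquad b=\max_ib_i .
\]
Then $\bB$ is supported in $S$ and shares a nonzero row with $\bX$, so
$b\ge X_{\min}$. Since $\bR^k=\varphi(\bB)+\bE$ and
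$\sum_j\|E_j\|_2\le\sqrt d\,\ep$, the scores satisfy
\[
|c_i-b_i|\le\mu\sum_{l\ne i}b_l+\sqrt d\,\ep\qquad\text{for all } i.
\]
Thus $c_i\le s\mu b+\sqrt d\,\ep$ for $i\notin S$, whereas \eqref{coh} gives
\[
\max_ic_i\ge b-(s-1)\mu b-\sqrt d\,\ep>s\mu b+\sqrt d\,\ep .
\]
Every score is at most $\sqrt d\,\|\bR^k\|_{2,2}$. We conclude that
$\|\bR^k\|_{2,2}>\ep$, and that the highest score is positive and is attained
only in $S$. The scores vanish on $S^k$ by the normal equations, so OMP continues
and selects an index in $S\setminus S^k$.

By induction $S^s=S$. Now $\bX$ competes in the least squares problem defining
$\bX^s$, so $\|\bR^s\|_{2,2}\le\ep$ and OMP stops. The preceding paragraph then
rules out $\supp(\bX^s)\subsetneq S$.

Finally, $\bX$ lies in the subspace
$\mathcal V=\{\bZ:\supp(\bZ)\subseteq S,\ \cL\bZ=0\}$. With $\bD=\hat\bX-\bX$, it
follows that $\varphi(\bD)$ is the orthogonal projection of $\bE$ onto
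$\varphi(\mathcal V)$. Each column of $\bD$ has $\|D_j\|_1^2\le s\|D_j\|_2^2$,
and therefore
\begin{align*}
\ep^2\ge\|\varphi(\bD)\|_{2,2}^2
&\ge\sum_j\Big(\|D_j\|_2^2-\mu\big(\|D_j\|_1^2-\|D_j\|_2^2\big)\Big)\\
&\ge\big(1-(s-1)\mu\big)\|\bD\|_{2,2}^2 .
\end{align*}
This proves \eqref{lsq}. \qed

\end{document}
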